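\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Lmin}{\lambda_{\min}}
\newcommand{\Lmax}{\lambda_{\max}}
\newcommand{\RK}{\mbox{\sc RK}}
\newcommand{\AsyRK}{\mbox{\sc AsyRK}}
\newcommand{\SignRK}{\mbox{\sc SignRK}}

\title{A Lower Bound for Randomized Kaczmarz Algorithms\\ with Short Writes on Tall Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

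\begin{abstract}
The asynchronous Kaczmarz algorithm of Liu, Wright, and Sridhar writes one
coordinate per sampled equation, and its rate loses a factor $\mu$, the number
of nonzeros in a row. We show that short writes force such a loss. Consider any
method whose iterations each inspect one uniformly sampled equation, write $B$
bits to an unlimited shared memory, and retain nothing privately. On
sufficiently tall systems with $n$ unknowns and squared scaled condition number
at most $\kappa$, where $\kappa\ge 8n$, it needs
$\Omega(\mu\kappa\log(1/\epsilon)/B)$ iterations in the worst case to reach a
small error $\epsilon$. This order is attained when
$\log\log(\kappa/\epsilon)\lesssim B\le\mu$. For sufficiently tall dense Gaussian
systems, the total number of bits written must be $\Omega(n^2\log(1/\epsilon))$,
whatever the value of $B$.
\end{abstract}

\section{Introduction}

Let
\begin{equation}\label{eq:problem}
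Ax=b
\end{equation}
be a consistent linear system in which $A\in\R^{m\times n}$ has full column
rank. The rows $a_1^T,\dotsc,a_m^T$ of $A$ have unit norm and at most $\mu$
nonzeros each. We write $x^*$ for the solution, and $\Lmin$ and $\Lmax$ for the
extreme eigenvalues of $A^TA$. A step of the randomized Kaczmarz algorithm
($\RK$) draws an index $i$ uniformly and subtracts $(a_i^Tx-b_i)a_i$ from $x$.
If $m/\Lmin\le\kappa$, then $O(\kappa\log(1/\epsilon))$ steps reduce the expected
squared error by a factor $\epsilon$ \citep{SV09}.

\citet{LWS14} introduced a lock-free variant, $\AsyRK$, in which a thread reads a
whole equation but changes just one random coordinate of $x$. They obtained the
rate
\begin{equation}\label{eq:lws}
\E\|x_j-x^*\|^2\le\left(1-\frac{\Lmin}{m(\mu+1)}\right)^j\|x_0-x^*\|^2
\end{equation}
for delays up to a multiple of $m/\Lmax$, and attributed the factor $\mu+1$ to the
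single-coordinate update. There are many other ways to use one short write. The
thread could pick its coordinate greedily, encode a sketch of the row, or add to
a momentum vector or a preconditioner that is assembled over many iterations.
One might hope at least to pay the factor $\mu$ only once, during a start-up
phase, and to gain later digits at the rate of $\RK$.

We prove that none of this is possible on sufficiently tall systems. We allow a
thread to inspect one sampled equation exactly, read everything written so far,
perform any computation, and write $B$ bits. If $4\le\mu<n$, $\kappa\ge8n$,
$B\le\mu$, $\epsilon$ is below an absolute constant, and
$m\ge\mu^2\kappa\log(1/\epsilon)/B$, then every such method needs
\begin{equation}\label{eq:headline}
\Omega\left(\frac{\mu}{B}\,\kappa\log\frac1\epsilon\right)
\end{equation}
iterations in the worst case, even without delays. A simple method matches
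\eqref{eq:headline} once $B$ exceeds a multiple of $\log\log(\kappa/\epsilon)$, and
it tolerates prescribed delays up to $m/\Lmax$. As a function of $\mu$ and
$m/\Lmin$, the rate \eqref{eq:lws} can therefore be improved by a factor of the
order of the word length, and by no more. The hard instances are built from
Gaussian rows, and the bound also applies to tall dense Gaussian matrices.

Two restrictions should be kept in mind. Threads have no private memory of
earlier equations, which is also the case in $\AsyRK$. The number of rows must be
large, so we do not claim \eqref{eq:headline} for nearly square systems.

The difficulty in the proof is that the equations are exact. If the shared memory
has already confined $x^*$ to a thin or clustered set, a single word can reveal
almost $B$ bits about $x^*$, whereas we need a bound of order $B/\mu$. We deal with
this by fitting a mixture of Gaussians to the posterior distribution of $x^*$,
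with a penalty on small variances. The optimality condition of the fit splits the
posterior into pieces that obey Gaussian moment bounds at every scale. On each
piece, a word computed from a new equation carries only $O(B/\mu)$ information,
and the optimal value of the fit serves as a potential function.

Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:alg} defines
the class of algorithms and two of its members. The bounds are stated in
Section~\ref{sec:main} and set beside known ones in Section~\ref{sec:cmp}.
Section~\ref{sec:ext} treats other ways of selecting rows, and
Section~\ref{sec:concl} concludes. Appendix~\ref{sec:proofs} contains the proofs.

\subsection*{Notation and Assumption}

\begin{itemize}
\item $\|x\|$ is the Euclidean norm, $\|x\|_0$ is the number of nonzeros of $x$,
  and $e_t$ is the $t$th coordinate vector. For a random variable $Z$ and
  $p\ge1$, $\|Z\|_p:=(\E|Z|^p)^{1/p}$.
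\item $\KL(\cdot\|\cdot)$ is relative entropy and $I(\cdot\,;\cdot)$ is mutual
  information. Logarithms are natural unless a base is shown.
\item $c$ and $C$ are positive absolute constants whose values may change from
  line to line.
\item For $\mu\le n$, $\cS(m,n,\mu,\kappa)$ is the set of consistent $m\times n$
  systems with unit rows, at most $\mu$ nonzeros per row,
  $A^TA\succeq(m/\kappa)I$, and $\|x^*\|\le1$. It is empty unless $\kappa\ge n$.
\end{itemize}

The lower bounds come from the following random systems.

\begin{assumption}\label{ass}
Let $\mu\ge4$, $A=\mathrm{diag}(A_1,A_0)$, $x^*=(X,x^0)$, and $b=Ax^*$, where
\begin{itemize}
\item $A_1\in\R^{m_1\times\mu}$ is obtained by normalizing the rows of a matrix
  with independent $\N(0,1)$ entries;
\item $X$ is uniform on $[-1,1]^\mu$ and independent of $A_1$;
\item $A_0$ and $x^0$ are fixed, and may be absent.
\end{itemize}
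\end{assumption}

We put $\lambda:=m_1/\mu$, so that $\E(A_1^TA_1)=\lambda I$. The \emph{dense case} is
the one in which $A_0$ is absent, so that $\mu=n$ and $\lambda=m/n$.

\section{Related Work}\label{sec:related}

\citet{SV09} showed that their rate for $\RK$ is attained on matrices made of
repeated coordinate vectors. We use the same padding to adjust $\kappa$.
\citet{LW13} accelerated $\RK$ to $O((m/\sqrt{\Lmin})\log(1/\epsilon))$ steps. This
is a gain when $\Lmin<1$, while our hard systems have large $\Lmin$. Work on
asynchronous solvers, from \citet{ADG14} to \citet{CM26} and \citet{Col26}, is
mainly concerned with the effect of delays. \citet{CCT18} gave a tight limit on
the parallelism of standard asynchronous coordinate descent. Our bound concerns
the size of the writes, and it is not tied to an update rule.

Communication bounds of order $n\log(1/\epsilon)$ for convex optimization go back
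to \citet{TL87}. \citet{VWW20} proved a bound quadratic in $n$ for the exact
solution of worst-case linear systems. \citet{DKS19} proved that one-pass methods
need $\Omega(n^2)$ bits of memory to solve certain square systems to constant
accuracy. These quadratic bounds do not grow with the number of digits required.
Indeed, when a few servers hold the rows permanently, \citet{GLP24} reach high
accuracy while paying the quadratic term only once.

A loss by the factor $n/B$ is familiar in distributed estimation and quantized
stochastic optimization \citep{DJWZ14,BGM16,BHO20,MT20,Kim26}. The hard instances
there have noise at the solution, and the error decays polynomially. They give no
bound on the linear rate for a consistent system.

The closest results concern memory in Gaussian regression. \citet{SSV19} showed
that a method with $n^2/4$ bits of memory needs $\Omega(n\log\log(1/\epsilon))$
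equations, for a range of small $\epsilon$. Recent preprints improve this to
$\Omega(n\log(1/\epsilon))$ for exact equations and $O(n^2)$ bits \citep{OAIa}. They
also show that $t$ messages of $O(n^2)$ bits, each computed from a batch of
$\Theta(n)$ equations, reveal $O(nt)$ information \citep{OAIb}. The order of our
dense bound for $B=\Theta(n)$ should therefore be credited to that work. These
statements do not become stronger as $B$ decreases, so they do not detect the
factor $\mu/B$ in \eqref{eq:headline}.

Our proof borrows several ideas. Revealing extra information to keep a posterior
well spread is used by \citet{GPW17}, and for Gaussian regression by
\citet{OAIb}, with nested cells. The optimality condition for a mixture fit comes
from the theory of mixture likelihoods and reverse information projections
\citep{Lin83,Li99}. Moments of order proportional to the dimension for random
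projections appear in \citet{SSV19}, and sections of a set by random hyperplanes
were studied by \citet{KR11}. To our knowledge, the use of a variance-penalized
fit to obtain Gaussian moment bounds at no cost in the potential
(Lemmas~\ref{lem:split} and~\ref{lem:step}) is new, as is the estimate for a single
exact equation (Lemma~\ref{lem:one}). Our upper bound only combines standard
tools: unbiased quantization \citep{AGL17}, rounding to powers of two
\citep{HHH19}, and Gaussian sign measurements \citep{PV13}.

\section{Algorithm}\label{sec:alg}

Algorithm~\ref{alg:generic} defines a \emph{$B$-bit scheme}, where $B\ge1$ is an
integer. Iterations are numbered in the order of their writes, and the row indices
are independent in this order, as in \citet{LWS14}. The maps $f_j$ and $F$ are
arbitrary Borel functions. They may depend on the sparsity pattern of $A$ and on
parameters such as $\kappa$ and $\epsilon$. The seed $\omega$ is independent of the
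system and of the indices. Neither the seed nor the indices count toward the $B$
bits.

\begin{algorithm}[ht]
\caption{A $B$-bit scheme with $K$ iterations}\label{alg:generic}
\begin{algorithmic}[1]
\STATE Draw a random seed $\omega$;
\FOR{$j=0,1,\dotsc,K-1$}
\STATE Draw $i(j)$ uniformly from $\{1,\dotsc,m\}$;
\STATE Write the word $w_j\leftarrow f_j\bigl(\omega,\,i(0),\dotsc,i(j),\,
  w_0,\dotsc,w_{j-1},\,a_{i(j)},b_{i(j)}\bigr)\in\{0,1\}^B$;
\ENDFOR
\STATE Return $x_K\leftarrow F\bigl(\omega,\,i(0),\dotsc,i(K-1),\,w_0,\dotsc,w_{K-1}\bigr)$.
\end{algorithmic}
\end{algorithm}

A delayed or inconsistent read is a choice of $f_j$ that ignores some recent words.
Any shared object that can be computed from the words, such as an iterate or a
preconditioner, is available exactly and for free.

We will use two particular schemes. Both start from $x_0=0$ and set
\[
x_{j+1}=x_j-\gamma g_j,\qquad r_j:=a_{i(j)}^Tx_{k(j)}-b_{i(j)},
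\]
where $k(j)\le j$ is the iterate that the thread read. Consider the grid
$\{0,\pm\delta,\pm2\delta,\pm4\delta,\dotsc,\pm2^J\delta\}$. For $|y|\le2^J\delta$, let
$[y]$ be one of the two neighboring grid points, chosen at random so that its mean
is $y$. For larger $|y|$, let $[y]=0$.
\begin{itemize}
\item \emph{Rounded $\AsyRK$} draws $t$ uniformly from the support of $a_{i(j)}$
and takes
\[
g_j=\bigl[\,\|a_{i(j)}\|_0\,(a_{i(j)})_t\,r_j\,\bigr]\,e_t .
\]
Its word holds the position of $t$ in the support and one grid point. Without the
rounding, this is $\AsyRK$.
\item $\SignRK$ obtains from the seed $s$ new independent standard Gaussian
vectors $v_1,\dotsc,v_s$ on the support of $a_{i(j)}$, and takes
\[
g_j=[r_j]\,\frac{\sqrt{\pi/2}}{s}\sum_{l=1}^s\mathrm{sign}(v_l^Ta_{i(j)})\,v_l .
\]
Its word holds $s$ signs and one grid point.
\end{itemize}
In both cases $x_j$ can be reconstructed from the seed, the indices, and the
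words. The purpose of $\SignRK$ is to show that the lower bound is sharp. We make
no claim about its arithmetic cost.

\section{Main Results}\label{sec:main}

Our main theorem limits the expected number of correct digits after $K$
iterations.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, under Assumption~\ref{ass}, every
$B$-bit scheme with $K$ iterations satisfies
\begin{equation}\label{eq:main}
\E\log\frac{\|x_K-x^*\|^2}{\mu}\ \ge\ -3-C\,\frac{B\lambda K}{m\mu}
\left(1+\frac{\mu K}{m}\right).
\end{equation}
\end{theorem}

The term $\mu K/m$ accounts for rows that are drawn more than once. For
$K\le m/\mu$, Jensen's inequality turns \eqref{eq:main} into
\[
\E\|x_K-x^*\|^2\ \ge\ e^{-3}\mu\,\exp\left(-2CB\,\frac{\lambda}{m\mu}\,K\right).
\]
This has the form of \eqref{eq:lws}, with the inequality reversed and an extra
factor of order $B$ in the exponent. By conditioning, $A_0$ and $x^0$ may also be
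random and independent of $(A_1,X)$. For example, the theorem covers a block
diagonal matrix all of whose blocks are Gaussian.

A suitable choice of $m_1$ and $A_0$ gives a worst-case bound for prescribed $\mu$
and $\kappa$.

\begin{corollary}\label{cor:worst}
Let $4\le\mu<n$, $\kappa\ge8n$, $m\ge4\kappa\log(6\mu)$, and
$0<\epsilon\le e^{-16}$. Suppose that a $B$-bit scheme achieves
$\Prob(\|x_K-x^*\|^2\le\epsilon)\ge2/3$ on every system in $\cS(m,n,\mu,\kappa)$.
Then
\[
K\ \ge\ c\,\min\left\{\frac{\mu\kappa\log(1/\epsilon)}{B},\
\sqrt{\frac{m\kappa\log(1/\epsilon)}{B}}\right\}.
\]
The minimum equals its first term when $m\ge\mu^2\kappa\log(1/\epsilon)/B$.
\end{corollary}

The last result of this section is the matching upper bound, which needs no
condition on $m$.

\begin{theorem}\label{thm:upper}
Consider a system in $\cS(m,n,\mu,\kappa)$, and let $0<\epsilon\le1/3$ and
$1\le s\le\mu$. Suppose that the read indices are fixed in advance, with
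$\max\{0,j-\tau\}\le k(j)\le j$ for an integer $\tau\le m/\Lmax$. Set
\[
\gamma=\frac{s}{12\mu},\quad
K=\left\lceil\frac{\kappa}{\gamma}\log\frac{12}{\epsilon}\right\rceil,\quad
\delta=\sqrt{\frac{\epsilon}{12\kappa}},\quad
J=\left\lceil\log_2\frac{\sqrt{12\mu K}}{\delta}\right\rceil .
\]
Then $\SignRK$ achieves $\Prob(\|x_K-x^*\|^2\le\epsilon)\ge2/3$, with words of at most
$s+\log_2\log(\kappa/\epsilon)+C$ bits. With the parameters for $s=1$, rounded
$\AsyRK$ achieves the same, with words of at most
$\log_2\mu+\log_2\log(\kappa/\epsilon)+C$ bits.
\end{theorem}

Take $s=\lfloor B/2\rfloor$. Under the hypotheses of Corollary~\ref{cor:worst}, and
for
\[
2\log_2\log(\kappa/\epsilon)+C\le B\le\mu,\qquad
m\ge\mu^2\kappa\log(1/\epsilon)/B,
\]
the best worst-case iteration count of a $B$-bit scheme is thus
$\Theta(\mu\kappa\log(1/\epsilon)/B)$. On such tall systems, rounded $\AsyRK$ is within
a factor $O(\log\mu+\log\log(\kappa/\epsilon))$ of the best scheme with its word
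length.

\section{Comparison}\label{sec:cmp}

\begin{table}[ht]
\caption{Iteration counts for sufficiently tall dense Gaussian systems, for which
$\mu=n$ and $\kappa=\Theta(n)$. Here $L=\log(1/\epsilon)$ exceeds an absolute constant.}
\label{tab}
\centering
\begin{tabular}{|l|c|c|}
\hline
 & write per iteration & iterations\\ \hline
$\RK$ & $n$ real numbers & $O(nL)$\\
rounded $\AsyRK$ & $O(\log(nL))$ bits & $O(n^2L)$\\
$\SignRK$ & $B$ bits, $\log(L+\log n)\lesssim B\le n$ & $O(n^2L/B)$\\ \hline
counting the possible outputs & $B$ bits & $\Omega(nL/B)$\\
batch information bound \citep{OAIb} & $B=O(n)$ bits & $\Omega(nL)$\\
Theorem~\ref{thm:main} & $B$ bits & $\Omega(n^2L/B)$\\ \hline
\end{tabular}
\end{table}

Table~\ref{tab} specializes the bounds to Gaussian matrices. The counting bound
uses only that a scheme with a given seed and given indices has at most $2^{BK}$
outputs. The next line is what a bound of $O(n)$ information per batch yields when
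the iterations are grouped into batches of size $\Theta(n)$.

Theorem~\ref{thm:main} improves these two bounds by factors of $n$ and $n/B$
respectively. Even the sum of the batch bound and a one-time cost of $n^2$ bits is
smaller than our bound by a factor of order $\min\{L,n/B\}$. The solution can be
described with $O(nL)$ bits, but a scheme must write order $n$ times as many in
order to find it.

\section{Extension to Other Row Orders}\label{sec:ext}

The implementation of \citet{LWS14} samples rows without replacement. Our argument
covers any rule for selecting rows that does not depend on the random data.

\begin{theorem}\label{thm:order}
Suppose that Assumption~\ref{ass} holds, and replace the indices in
Algorithm~\ref{alg:generic} by a fixed sequence $i(0),\dotsc,i(K-1)$. Among the
iterations that select a row of $A_1$, let $N_1$ count those that select their row
for the first time, and let $N_2$ count the others. Then every $B$-bit scheme
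satisfies
\[
\E\log\frac{\|x_K-x^*\|^2}{\mu}\ \ge\ -3-CB\left(\frac{N_1}{\mu^2}+\frac{N_2}{\mu}\right).
\]
\end{theorem}

During a first pass without replacement we have $N_2=0$. In the dense case, the
theorem then says that noiseless Gaussian regression in dimension $n$, with one
$B$-bit message per sample and full access to earlier messages, needs
$\Omega(n^2\log(1/\epsilon)/B)$ samples to reach $\E\|x_K-x^*\|^2\le\epsilon n$. This
holds for all $n\ge4$, $B\ge1$, and $\epsilon\le e^{-4}$, with no relation required
among them.

\section{Conclusion}\label{sec:concl}

For methods that inspect one random equation at a time and keep no private state,
the factor $\mu$ in the rate of $\AsyRK$ can be reduced to order $\mu/B$, in the
stated range of word lengths. On sufficiently tall systems it cannot be reduced
further. We have not determined the smallest $m$ for which this is true, since our
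proof charges a repeated row the full $B$ bits. The optimal rate for nearly square
systems, with shared memory limited to $O(n)$ words, also remains open.

\appendix
\section{Proofs}\label{sec:proofs}

In the proofs of the lower bounds we put $d:=\mu/2\ge2$, which need not be an
integer. We call a random vector $Y\in\R^\mu$ \emph{regular} if
\begin{equation}\label{eq:regular}
\E\exp\left(\frac t2\|Y\|^2+v^TY\right)\le(1-t)^{-d/2}
\exp\left(\frac{\|v\|^2}{2(1-t)}\right)
\quad\text{for all } t<1,\ v\in\R^\mu .
\end{equation}
Negative values of $t$ are included. We use two published inequalities.
\begin{itemize}
\item \citep[Theorem~2.2]{Pis86} Let $a$ and $v$ be independent standard Gaussian
vectors, and let $F$ be a real $C^1$ function with $F(a)$ integrable. For $p\ge1$,
\begin{equation}\label{eq:pisier}
\|F(a)-\E F(a)\|_p\le\frac\pi2\,\|v^T\nabla F(a)\|_p .
\end{equation}
\item \citep[Theorem~1.1]{Tro12} Let $M$ be a sum of independent positive
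semidefinite $\mu\times\mu$ matrices of norm at most $1$, with $\E M=\lambda I$. Then
\begin{equation}\label{eq:chernoff}
\Prob\bigl(\Lmin(M)\le\lambda/2\bigr)\le\mu e^{-\lambda/8}.
\end{equation}
\end{itemize}

\subsection*{The potential function}

For $\theta=(z,\sigma)\in\Theta:=\R^\mu\times(0,\infty)$, let
\[
\varphi_\theta(x):=(2\pi)^{-d}\sigma^{-d}\exp\left(-\frac{\|x-z\|^2}{2\sigma^2}\right).
\]
This is $\sigma^d$ times the density of $\N(z,\sigma^2I)$. For a probability measure
$Q$ on $\Theta$, let $\varphi_Q:=\int\varphi_\theta\,Q(\mathrm d\theta)$. Below, $\nu$
always denotes a bounded probability density on $\R^\mu$ with compact support. Define
\begin{equation}\label{eq:Phi}
\Phi(\nu):=\inf_Q\int\nu\log\frac{\nu}{\varphi_Q}.
\end{equation}

\begin{lemma}\label{lem:ends}
The uniform density $\nu_0$ on $[-1,1]^\mu$ has $\Phi(\nu_0)\le0.8\,d$. For every
$\nu$ and every $y\in\R^\mu$,
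\[
\Phi(\nu)\ge-\frac d2\int\nu(x)\log\frac{\|x-y\|^2}{d}\,\mathrm dx .
\]
\end{lemma}

\begin{proof}
The point mass at $\theta=(0,1)$ gives
$\Phi(\nu_0)\le\mu\bigl(-\log2+\frac12\log(2\pi)+\frac16\bigr)\le0.4\,\mu$.

Let $Z\sim\N(0,I_\mu)$. The function $\|\cdot\|^{-d}$ is a positive mixture of the
functions $e^{-t\|\cdot\|^2}$, so $\E\|Z+u\|^{-d}$ is largest at $u=0$. Hence
\[
\int\frac{\varphi_\theta(x)}{\|x-y\|^{d}}\,\mathrm dx
=\E\left\|Z+\frac{z-y}{\sigma}\right\|^{-d}
\le2^{-d/2}\frac{\Gamma(d/2)}{\Gamma(d)}\le d^{-d/2}.
\]
The last step uses $\Gamma(d)/\Gamma(d/2)\ge(d/2)^{d/2}$, which follows for $d\ge2$
from the log-convexity of $\Gamma$. Thus $\varphi_Q(x)(d/\|x-y\|^2)^{d/2}$ has
integral at most $1$ for every $Q$. The relative entropy of $\nu$ with respect to
this function is therefore nonnegative, which is the claim.
\end{proof}

\begin{lemma}\label{lem:split}
The infimum in \eqref{eq:Phi} is attained. Let $Q$ be a minimizer and put
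$\nu_\theta:=\nu\varphi_\theta/\varphi_Q$, so that
$\nu=\int\nu_\theta\,Q(\mathrm d\theta)$. For $Q$-almost every $\theta=(z,\sigma)$, the
function $\nu_\theta$ is a probability density, and $(X-z)/\sigma$ is regular when
$X\sim\nu_\theta$.
\end{lemma}

\begin{proof}
The map $\theta\mapsto\varphi_\theta\in L^1(\nu)$ is continuous. The norm of
$\varphi_\theta$ is at most $\min\{\sigma^d\sup\nu,\ \sigma^{-d}\}$, and it tends to $0$
as $\|z\|\to\infty$, uniformly for $\sigma$ in compact subsets of $(0,\infty)$. The map
therefore extends continuously to the one-point compactification $\bar\Theta$, with
$\varphi_\infty=0$. By a partition of unity, the extension is a uniform limit of
continuous maps with finite-dimensional range. It follows that $Q\mapsto\varphi_Q$ is
continuous from the weakly compact set of probability measures on $\bar\Theta$ into
$L^1(\nu)$.

The functional $\varphi\mapsto\int\nu\log\varphi$ is upper semicontinuous on the
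nonnegative functions in $L^1(\nu)$, by Fatou's lemma applied to
$\varphi-\log\varphi\ge0$. So $\int\nu\log\varphi_Q$ attains its maximum, which is
finite. A maximizer has no mass at $\infty$, since removing that mass and
renormalizing would increase the value. This proves attainment.

Fix $\theta'\in\Theta$, and move a fraction $\eta\in(0,1/2)$ of the mass of $Q$ to
$\theta'$. Optimality gives
\[
\int\nu\,\frac1\eta\log\left(1-\eta+\eta\frac{\varphi_{\theta'}}{\varphi_Q}\right)\le0 .
\]
The factor multiplying $\nu$ is at least $-2$. Letting $\eta\downarrow0$ and using
Fatou's lemma, we obtain
\begin{equation}\label{eq:kkt}
\int\nu\,\frac{\varphi_{\theta'}}{\varphi_Q}\le1\qquad\text{for all }\theta'\in\Theta .
\end{equation}
The left side has mean $1$ when $\theta'\sim Q$, so $\int\nu_\theta=1$ for $Q$-almost
every $\theta$. Fix such a $\theta=(z,\sigma)$, and let $X\sim\nu_\theta$ and
$Y=(X-z)/\sigma$. Then \eqref{eq:kkt} says that
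$\E(\varphi_{\theta'}(X)/\varphi_\theta(X))\le1$. For
$\theta'=\bigl(z+\sigma v/(1-t),\ \sigma/\sqrt{1-t}\bigr)$ we have
\[
\frac{\varphi_{\theta'}(X)}{\varphi_\theta(X)}
=(1-t)^{d/2}\exp\left(\frac t2\|Y\|^2+v^TY-\frac{\|v\|^2}{2(1-t)}\right),
\]
and \eqref{eq:regular} follows.
\end{proof}

\begin{lemma}\label{lem:step}
Let $X\sim\nu$, and let $w$ take finitely many values, with law $P_x$ given $X=x$.
Let $\nu^w$ be the density of $X$ given $w$. With $Q$ and $\nu_\theta$ as in
Lemma~\ref{lem:split}, let $I_\theta$ be the mutual information between input and
output of the same kernel $P_x$ when the input has density $\nu_\theta$. Then
\[
\E\,\Phi(\nu^w)\le\Phi(\nu)+\int I_\theta\,Q(\mathrm d\theta).
\]
\end{lemma}

\begin{proof}
Let $P:=\int P_x\nu(x)\,\mathrm dx$ and $P_\theta:=\int P_x\nu_\theta(x)\,\mathrm dx$. For
$P(w)>0$, define the probability measure
$Q^w(\mathrm d\theta):=P_\theta(w)Q(\mathrm d\theta)/P(w)$. Then
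\[
\nu^w(x)=\nu(x)\frac{P_x(w)}{P(w)},\qquad
\varphi_{Q^w}(x)=\varphi_Q(x)\frac{\tilde P_x(w)}{P(w)},\qquad
\tilde P_x:=\int P_\theta\,\frac{\varphi_\theta(x)}{\varphi_Q(x)}\,Q(\mathrm d\theta).
\]
Using $Q^w$ in the definition of $\Phi(\nu^w)$, and then the convexity of $\KL$ in
its second argument, we find
\[
\E\,\Phi(\nu^w)-\Phi(\nu)\le\int\nu(x)\,\KL(P_x\|\tilde P_x)\,\mathrm dx
\le\iint\nu_\theta(x)\,\KL(P_x\|P_\theta)\,\mathrm dx\,Q(\mathrm d\theta).
\]
The inner integral on the right is $I_\theta$.
\end{proof}

\subsection*{The information in one word}

We first record some consequences of regularity.

\begin{lemma}\label{lem:reg}
Let $d>2$, let $Y$ be regular, and put $U:=Y/\sqrt d$ and
$\cU:=\{u:3/4\le\|u\|^2\le2\}$.
\begin{enumerate}
\item[(a)] $\|v^TU\|_6\le C\|v\|/\sqrt d$ for every $v\in\R^\mu$.
\item[(b)] $\Prob(U\notin\cU)\le2e^{-cd}$, $\ \E\|U\|^2\le1$, and
  $\E\|U\|^{-2}\le d/(d-2)$.
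\item[(c)] Let $S=\pm U_1\pm\dots\pm U_q$, with fixed signs and independent copies
  $U_l$ of $U$. For every real $t<d/q$,
  \[
  \E\exp(t\|S\|^2/2)\le(1-qt/d)^{-d/2}.
  \]
\end{enumerate}
\end{lemma}

\begin{proof}
With $t=0$, \eqref{eq:regular} says that $v^TY$ is subgaussian with variance
parameter $\|v\|^2$. This gives (a).

With $v=0$, it gives $\E e^{t\|Y\|^2/2}\le(1-t)^{-d/2}$ for all $t<1$. The first claim
in (b) follows from Chernoff's bound with $t=1/2$ and $t=-1/3$. The second follows
from Jensen's inequality as $t\downarrow0$. For the third,
\[
\E\|Y\|^{-2}=\frac12\int_0^\infty\E e^{-t\|Y\|^2/2}\,\mathrm dt
\le\frac12\int_0^\infty(1+t)^{-d/2}\,\mathrm dt=\frac1{d-2}.
\]

For (c), apply \eqref{eq:regular} with $v=\pm ty$, where $y$ is fixed, to get
\[
\E\exp\left(\frac t2\|y\pm Y\|^2\right)\le(1-t)^{-d/2}\exp\left(\frac{t'}2\|y\|^2\right),
\qquad t':=\frac t{1-t}.
\]
Since $(1-t)(1-(q-1)t')=1-qt$, induction on $q$ gives
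$\E\exp(\frac t2\|\pm Y_1\pm\dots\pm Y_q\|^2)\le(1-qt)^{-d/2}$ for $t<1/q$. Now replace
$t$ by $t/d$.
\end{proof}

\begin{lemma}\label{lem:one}
Let $Y$ be regular, and let $a\sim\N(0,I_\mu)$ be independent of $Y$. If
$w\in\{0,1\}^B$ is a Borel function of $(a,a^TY)$, then $I(Y;w)\le CB/\mu$.
\end{lemma}

\begin{proof}
Since $I(Y;w)\le B\log2$, we may assume that $d\ge240$. Let $U$ and $\cU$ be as in
Lemma~\ref{lem:reg}, put $R:=a^TU$, and write $w=f(a,R)$. Denote the law of $a$ by
$\N$. For $u\ne0$, let $\psi_u$ be the density of $a^Tu$, and let $\N_{u,r}$ be the
Gaussian law of $a$ given $a^Tu=r$.

In Steps 1--3 we fix a real $r$ with $|r|\le r_0:=\sqrt{d/120-1}$. Let $q=q(r)$ be
the largest even integer not exceeding $d/(60(1+r^2))$. Then
\begin{equation}\label{eq:q}
q\ge2,\qquad\frac{d}{120(1+r^2)}\le q\le\frac{d}{60(1+r^2)}.
\end{equation}
For $\xi\in\R$, put $\zeta:=r+\ii\xi$ and $\beta(\xi):=e^{5r^2/9}(1+\xi^2/4)^{-2}$.

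\medskip\noindent\emph{Step 1: a high moment of the Fourier--Laplace transform.}
Let $h$ be a real function that vanishes outside $\cU$, with
$\|h(U)\|_{3/2}<\infty$, and let $H(a):=\E_U\bigl(h(U)e^{\zeta a^TU}\bigr)$. We claim that
\begin{equation}\label{eq:H}
\|H(a)\|_q\le\beta(\xi)\,\|h(U)\|_{3/2}.
\end{equation}
Take independent copies $U_1,\dotsc,U_q$ of $U$, and put $S_+:=\sum_lU_l$ and
$S_-:=\sum_{l\le q/2}U_l-\sum_{l>q/2}U_l$. Writing $|H|^q=H^{q/2}\bar H^{q/2}$ and
integrating over $a$ first, we have
\begin{align*}
\E|H(a)|^q&=\E\Bigl(\prod_lh(U_l)\ \E_a\,e^{a^T(rS_++\ii\xi S_-)}\Bigr)
\le\E\Bigl(\prod_l|h(U_l)|\ e^{r^2\|S_+\|^2/2}\,e^{-\xi^2\|S_-\|^2/2}\Bigr)\\
&\le\|h(U)\|_{3/2}^q\,(1-6qr^2/d)^{-d/12}\,(1+6q\xi^2/d)^{-d/12}.
\end{align*}
The last line uses H\"older's inequality with exponents $(3/2,6,6)$ and
Lemma~\ref{lem:reg}(c). By \eqref{eq:q} we have $6qr^2/d\le1/10$, so
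$(1-6qr^2/d)^{-d/(12q)}\le e^{5r^2/9}$. Also $y:=d/(12q)\ge2$, and
$(1+\xi^2/(2y))^{-y}$ is nonincreasing in $y$, so it is at most $(1+\xi^2/4)^{-2}$.
Taking $q$th roots proves \eqref{eq:H}.

\medskip\noindent\emph{Step 2: concentration in lower moments.}
Let $g$ be a real function that vanishes outside $\cU$, with $\|g(U)\|_2\le1$. Put
$G_\xi(a):=\E_U\bigl(g(U)e^{\zeta a^TU}\bigr)$, and let $F$ be its real or imaginary
part. For fixed $v$, we have $v^T\nabla G_\xi=\zeta H$ with $h(u)=g(u)\,v^Tu$. By
H\"older's inequality and Lemma~\ref{lem:reg}(a), $\|h(U)\|_{3/2}\le C\|v\|/\sqrt d$.

Now let $v\sim\N(0,I_\mu)$ be independent of $a$. Since
$\E\|v\|^q\le(\mu+q)^{q/2}\le(3d)^{q/2}$, \eqref{eq:H} gives
\[
\|v^T\nabla F(a)\|_q\le C|\zeta|\beta(\xi).
\]
The variable $v^T\nabla F(a)$ has the law of $Z\|\nabla F(a)\|$, where $Z\sim\N(0,1)$
is independent of $a$. For $2\le p\le q$, its $L^p$ norm is therefore at most
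$\|Z\|_p/\|Z\|_q\le C\sqrt{p/q}$ times its $L^q$ norm. By \eqref{eq:pisier},
\begin{equation}\label{eq:Gxi}
\|G_\xi(a)-\E G_\xi(a)\|_p\le C\sqrt{p/q}\ |\zeta|\,\beta(\xi),\qquad2\le p\le q .
\end{equation}

\medskip\noindent\emph{Step 3: hyperplane sections.}
Define
\[
G:=\frac1{2\pi}\int_\R e^{-\zeta r}G_\xi\,\mathrm d\xi .
\]
The integral converges absolutely in $L^q(\N)$, by \eqref{eq:H} with $h=g$. Since
$|e^{-\zeta r}|=e^{-r^2}$, integrating \eqref{eq:Gxi} gives
\begin{equation}\label{eq:G}
\|G(a)-\E G(a)\|_p\le C\sqrt{p/q}\,(1+|r|)\,e^{-4r^2/9}.
\end{equation}
We claim that, for every Borel set $D\subset\R^\mu$,
\begin{equation}\label{eq:section}
\int_DG\,\mathrm d\N=\E\bigl(g(U)\,\psi_U(r)\,\N_{U,r}(D)\bigr).
\end{equation}
Both sides are finite measures in $D$, so it suffices to compare their
characteristic functions. Fix $\eta\in\R^\mu$ and $u\in\cU$, and let
$\Psi(y):=\psi_u(y)\int e^{\ii\eta^Ta}\,\N_{u,y}(\mathrm da)$. This is a Gaussian function
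of $y$ times a complex exponential, and
$\E_a\,e^{\ii\eta^Ta+\zeta a^Tu}=\int\Psi(y)e^{\zeta y}\,\mathrm dy$. Fourier inversion of
$\Psi(y)e^{ry}$ at $y=r$ gives
\[
\frac1{2\pi}\int_\R e^{-\zeta r}\,\E_a\,e^{\ii\eta^Ta+\zeta a^Tu}\,\mathrm d\xi=\Psi(r).
\]
The integrand has modulus at most $\exp(-\|\xi u+\eta\|^2/2)$, whose integral over
$\xi$ is bounded uniformly on $\cU$. We may thus multiply by $g(u)$, average over
$u=U$, and exchange the integrals. This proves \eqref{eq:section}.

Let $\alpha:=\N(D)$. Applying \eqref{eq:section} to $D$ and to $\R^\mu$, we get
\[
\bigl|\E\bigl(g(U)\psi_U(r)(\N_{U,r}(D)-\alpha)\bigr)\bigr|
=\Bigl|\int_D(G-\E G(a))\,\mathrm d\N\Bigr|\le\alpha^{1-1/p}\,\|G(a)-\E G(a)\|_p .
\]
Insert \eqref{eq:G}, take the supremum over $g$, and square. Since
$\psi_u(r)\ge(4\pi)^{-1/2}e^{-2r^2/3}$ on $\cU$, we can remove one factor $\psi_U(r)$
and obtain
\begin{equation}\label{eq:cell}
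\E\bigl(1_{\cU}(U)\,\psi_U(r)\,(\N_{U,r}(D)-\alpha)^2\bigr)
\le C\,\frac pq\,(1+r^2)\,e^{-2r^2/9}\,\alpha^{2-2/p}.
\end{equation}

Let $P_{u,r}$ and $\Lambda_r$ be the laws of $f(a,r)$ under $\N_{u,r}$ and $\N$
respectively. Let $\chi(u,r)$ be the chi-square divergence of $P_{u,r}$ from
$\Lambda_r$. Apply \eqref{eq:cell} to the $2^B$ level sets of $f(\cdot,r)$. A level set
with $\alpha=0$ has $\N_{U,r}(D)=0$ almost surely on $\{U\in\cU\}$, and can be ignored.
Over the others, $\sum\alpha^{1-2/p}\le4^{B/p}$ by H\"older's inequality. Dividing by
$\alpha$ and summing gives
\begin{equation}\label{eq:chi}
\E\bigl(1_{\cU}(U)\,\psi_U(r)\,\chi(U,r)\bigr)
\le C\,\frac pq\,4^{B/p}\,(1+r^2)\,e^{-2r^2/9},\qquad2\le p\le q .
\end{equation}

\medskip\noindent\emph{Step 4: mutual information.}
For every $M\ge1$,
\[
\KL(P_{u,r}\|\Lambda_r)\le\log(1+\chi(u,r))\le\log M+\chi(u,r)/M .
\]
Choose $M=4^{B/q}$, and take $p=\min\{2B,q\}$ in \eqref{eq:chi}. For either value of
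$p$ we have $(p/q)4^{B/p}/M\le4B/q$. Let $\mathcal G$ be the event
$\{U\in\cU,\ |R|\le r_0\}$. Given $U$, the variable $R$ has density $\psi_U$.
Integrating over $r$, and using \eqref{eq:q} and $\E R^2\le1$, we obtain
\begin{equation}\label{eq:good}
\E\bigl(1_{\mathcal G}\,\KL(P_{U,R}\|\Lambda_R)\bigr)
\le\frac{CB}d\left(\E(1+R^2)+\int_\R(1+r^2)^2e^{-2r^2/9}\,\mathrm dr\right)\le\frac{CB}d .
\end{equation}
By Lemma~\ref{lem:reg}(b), $\Prob(\mathcal G^c)\le2e^{-cd}+2e^{-r_0^2/4}\le Ce^{-cd}$.

Let $\Lambda_r'$ be the mixture of $\Lambda_r$ and the uniform law on $\{0,1\}^B$, with
weights $1-1/d$ and $1/d$. For any law $P$, the divergence $\KL(P\|\Lambda'_r)$ is at
most $\KL(P\|\Lambda_r)+2/d$, and also at most $B\log2+\log d$. Hence
\[
I(U;w\mid R)\le\E\,\KL(P_{U,R}\|\Lambda_R')
\le\frac{CB}d+\frac2d+Ce^{-cd}(B+\log d)\le\frac{CB}d .
\]
Finally, Lemma~\ref{lem:reg}(b) and Jensen's inequality give
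\[
I(U;R)\le\E\,\KL\bigl(\N(0,\|U\|^2)\,\|\,\N(0,1)\bigr)
=\tfrac12\E\bigl(\|U\|^2-1-\log\|U\|^2\bigr)\le\tfrac12\log\frac d{d-2}\le\frac Cd .
\]
The lemma follows from $I(Y;w)\le I(U;R)+I(U;w\mid R)$.
\end{proof}

\subsection*{Proof of Theorems~\ref{thm:main} and~\ref{thm:order}}
\begin{proof}
Fix the seed and the index sequence, and let $\nu_j$ be the density of $X$ given
$w_0,\dotsc,w_{j-1}$. There are finitely many histories. For each history of
positive probability, $\nu_j$ is bounded and supported in $[-1,1]^\mu$. Condition on
such a history, and consider iteration $j$.

If $i(j)$ belongs to $A_0$, then $w_j$ is determined by the history, so
$\nu_{j+1}=\nu_j$.

If $i(j)$ is a row of $A_1$ that has been selected before, apply
Lemma~\ref{lem:step} to the conditional law of $w_j$ given $X$ and the history. Since
$I_\theta\le B\log2$, the expected increase of $\Phi$ is at most $B\log2$.

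Suppose that $i(j)$ is a row of $A_1$ selected for the first time. The history is a
function of $X$ and of other rows. So the new row is $a/\|a\|$, where
$a\sim\N(0,I_\mu)$ is independent of $X$ and of the history. Thus $P_x$ is the law of
$f(a,a^Tx)$ for some Borel function $f$. For $\theta=(z,\sigma)$ and $x=z+\sigma y$, we
have $a^Tx=a^Tz+\sigma a^Ty$, so the word is also a function of $(a,a^Ty)$. By
Lemmas~\ref{lem:split} and~\ref{lem:one}, $I_\theta\le CB/\mu$ for $Q$-almost every
$\theta$. By Lemma~\ref{lem:step}, the expected increase of $\Phi$ is at most $CB/\mu$.

Summing over $j$ and using the first part of Lemma~\ref{lem:ends}, we have
\[
\E\,\Phi(\nu_K)\le0.8\,d+CB\,(N_1/\mu+N_2).
\]
The output is determined by the history. Apply the second part of
Lemma~\ref{lem:ends}, with $y$ equal to the first $\mu$ coordinates of $x_K$. Since
$\mu=2d$,
\[
\E\log\frac{\|x_K-x^*\|^2}{\mu}\ge-\log2-\frac2d\,\E\,\Phi(\nu_K)
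\ge-3-CB\left(\frac{N_1}{\mu^2}+\frac{N_2}\mu\right).
\]
Averaging over the seed proves Theorem~\ref{thm:order}.

For independent uniform indices, $\E N_1\le Km_1/m$. Also $N_2$ is at most the number
of pairs of iterations that select the same row of $A_1$, so $\E N_2\le K^2m_1/m^2$.
Substituting $m_1=\lambda\mu$ gives \eqref{eq:main}.
\end{proof}

\subsection*{Proof of Corollary~\ref{cor:worst}}
\begin{proof}
In Assumption~\ref{ass}, take $x^0=0$ and $m_1=\lceil2\mu m/\kappa\rceil$. Then
$2m/\kappa\le\lambda\le3m/\kappa$ and $m_1\le3m/8$. Let the rows of $A_0$ run cyclically
through the $n-\mu$ coordinate vectors. Each occurs at least
$\lfloor m/(2n)\rfloor\ge m/\kappa$ times. By \eqref{eq:chernoff},
$A_1^TA_1\succeq(m/\kappa)I$ except with probability at most
$\mu e^{-m/(4\kappa)}\le1/6$. So $(A,b/\sqrt\mu)$ belongs to $\cS(m,n,\mu,\kappa)$ with
probability at least $5/6$. Its sparsity pattern is almost surely constant.

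Run the given scheme on $(A,b/\sqrt\mu)$, project its output onto the unit ball, and
multiply by $\sqrt\mu$. This is a $B$-bit scheme for $(A,b)$. For this scheme,
$\|x_K-x^*\|^2/\mu$ is always at most $4$, and it is at most $\epsilon$ with probability
at least $\frac23\cdot\frac56>\frac12$. With $L:=\log(1/\epsilon)\ge16$,
Theorem~\ref{thm:main} gives
\[
3CB\left(\frac K{\mu\kappa}+\frac{K^2}{m\kappa}\right)\ge\frac L2-\log2-3\ge\frac L4 .
\]
One of the two terms in parentheses is therefore at least $cL/B$, which is the
claim.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
We first analyze both schemes with $J=\infty$. Then $[y]$ has mean $y$ and second
moment at most $2y^2+\delta^2$, for every $y$. Put
\[
H:=A^TA/m,\quad\ell:=\Lmax/m,\quad\Delta_j:=x_j-x^*,\quad
E_j:=\E\|\Delta_j\|^2,\quad y_j:=\E r_j^2+\delta^2 .
\]
Note that $\E r_j^2=\E(\Delta_{k(j)}^TH\Delta_{k(j)})$. We set $y_l=0$ for $l<0$.

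In $\SignRK$, the vector that multiplies $[r_j]$ has mean $a_{i(j)}$ and second
moment at most $1+\pi\mu/(2s)\le3\mu/s$. In rounded $\AsyRK$, the vector
$\|a_i\|_0(a_i)_te_t$ has mean $a_i$ and second moment at most $\mu$. For both schemes,
the conditional mean of $g_j$ given the earlier iterations is therefore
$H\Delta_{k(j)}$, and
\[
\E\|g_j\|^2\le\frac{6\mu}{s}\,y_j=\frac{y_j}{2\gamma}.
\]
Split each $g_l$ into its conditional mean and a martingale difference. Using
$\|H\Delta\|^2\le\ell\,\Delta^TH\Delta$ and $\tau\ell\le1$, we get
\[
\E\|\Delta_j-\Delta_{k(j)}\|^2
\le2\gamma^2\sum_{l=j-\tau}^{j-1}\left(\tau\ell+\frac1{2\gamma}\right)y_l
\le2\gamma\sum_{l=j-\tau}^{j-1}y_l .
\]
With $k=k(j)$, we also have
\[
2\Delta_j^TH\Delta_k\ \ge\ \|\Delta_j\|^2/\kappa+\Delta_k^TH\Delta_k-\ell\,\|\Delta_j-\Delta_k\|^2 .
\]
Expanding $\|\Delta_j-\gamma g_j\|^2$ and writing $\phi:=1-\gamma/\kappa$, we obtain
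\[
E_{j+1}\le\phi E_j+\gamma\delta^2-\frac\gamma2y_j+2\gamma^2\ell\sum_{l=j-\tau}^{j-1}y_l .
\]
Multiply by $\phi^{T-1-j}$ and sum over $j<T$. Since $\tau\le\kappa$, we have
$\phi^\tau\ge1-\gamma\ge11/12$. The total coefficient of each $y_l$ is at most
$\phi^{T-1-l}(-\gamma/2+2\gamma^2\tau\ell\phi^{-\tau})\le0$. Hence
\[
E_T\le\phi^T+\kappa\delta^2\qquad\text{for all }T\ge0 .
\]
In particular $E_K\le\epsilon/6$, and Markov's inequality gives
$\Prob(\|\Delta_K\|^2>\epsilon)\le1/6$.

Each number to be rounded has second moment at most $\mu\,\E r_j^2\le2\mu$. The
probability that one of the first $K$ of them exceeds $\sqrt{12\mu K}$ in absolute
value is at most $1/6$. Outside this event, the run with the stated $J$ coincides
with the run with $J=\infty$. The success probability is thus at least $2/3$.

Finally, $\mu\le n\le\kappa$ implies $J=O(\log(\kappa/\epsilon))$. The grid has $2J+3$
points, which gives the stated word lengths.
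\end{proof}

\end{document}
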